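# Sharp Errors and Smoothness Thresholds for Multi-Feature Functions on High-Dimensional Spheres and Convolutional Networks of Subexponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep convolutional neural networks (DCNNs) approximate a $\beta$-Hölder function of $d^*$ features from $W^r_\infty(\mathbb S^{d-1})$ with the rate exponent $\beta/d^*$, but the known constant is exponential in $d$. For fixed $d^*$ and $\beta$, and sizes $d^{C_0}\le M\le e^{d/C_0}$ with $C_0$ a large constant, we prove lower and upper bounds whose constants depend on neither $d$ nor $r$. The lower bound holds for every hypothesis space of VC dimension at most $M$. The upper bound is attained by a ReLU DCNN with at most $M$ parameters. If $r+1=o(\log(d/\log M))$, the bounds are asymptotically equal: the optimal worst-case error is that of constant functions multiplied by $(1-\log\log M/\log d)^{\beta r/2}$. ReLU DCNNs of polynomial size improve on constants by a factor tending to infinity exactly when $r\log\log d/\log d\to\infty$. In contrast, spherical polynomials of bounded degree approximate the features asymptotically no better than constants as long as $r=o(\log d)$.

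**Keywords:** convolutional neural networks; feature extraction; curse of dimensionality; lower bounds; Sobolev space; heat kernel

**MSC:** 41A25, 41A46, 41A63, 68T07

## 1. Introduction

The approximation theory of deep convolutional neural networks (DCNNs) rests on Zhou's factorization of a long filter into short ones [1]. It was extended to Sobolev spaces on the sphere in [2,3], and to functions of several polynomial features in [4]. Huang [5] combined these directions and considered

$$f^*(x)=f(F_1(x),\dots,F_{d^*}(x)),\qquad x\in\mathbb S^{d-1},\tag{1}$$

where $f$ is $\beta$-Hölder and $F_\tau\in W^r_\infty(\mathbb S^{d-1})$. Theorem 1 of [5] gives the error $c_1N^{-\beta/d^*}$ for a DCNN whose last layer has width $N$. Remark 1 there asks for $r\ge(d+3)/(2d^*-1)$ in order to reduce the curse of dimensionality. The constant $c_1$ is at least of order $2^{\beta d}$, so the estimate becomes informative only for exponentially large networks. We ask what smaller networks can achieve, and how much smoothness they need.

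In fixed dimension, sharp orders are known for Sobolev widths [6], for regression with composite functions [7], and for shallow networks [8]. Sharp constants for polynomial approximation with $r=2$ are studied in [9]. The closest work on growing dimension is that of Chen and Wang [10]. For fixed $r$ and $d\le M\le 2^d$, they show that the $M$-th approximation number of $H^r(\mathbb S^d)$ in $L_2$ has order

$$d^{-r/2}\left(\frac{\log(1+d/\log M)}{\log M}\right)^{r/2}.\tag{2}$$

Thus, in $L_2$, spherical polynomials of bounded degree improve on constants by any prescribed factor. Their argument is spectral, and we know of no counterpart for the uniform norm used in [5].

The uniform norm turns out to behave differently. For fixed $d^*$, $\beta$ and $r$, reducing the error of constants to a fixed fraction $\epsilon\in(0,1)$ of its value takes

$$\exp\big(d^{\,1-\epsilon^{2/(\beta r)}+o(1)}\big)$$

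parameters, and the architecture of [5] with a ReLU last layer achieves this. If $r$ grows with $d$, networks of polynomial size begin to gain at $r\asymp\log d/\log\log d$ (Corollary 1). This happens before the polynomials used in [2,3,5] gain anything (Theorem 2). For $\exp(d^\alpha)\le M\le e^{d/C_0}$, the full rate $M^{-\beta/d^*}$ relative to constants sets in at $r\sim 2\log M/(d^*\log\log M)$, which is $o(d)$ (Corollary 2).

Several ingredients are classical. The time scale $\log d/(2d)$ is the cutoff time of Brownian motion on the sphere [11]. The lower bound combines Shannon's random coding [12] with the usual VC argument [13]. The choice of directions uses the empirical method for approximating zonoids [14,15], which Bach connected with neural networks [16]. We apply it to one step of the heat semigroup and then iterate with the same directions.

## 2. Preliminaries

Fix $d^*\ge1$, $\beta\in(0,1]$ and a filter length $s\ge2$. The letter $C$ denotes positive constants that depend only on these three numbers. Throughout, $d\ge3$, $r>0$ and $a=r/2$. Logarithms are natural, and distances between functions are taken in the supremum norm.

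### 2.1. Deep Convolutional Neural Networks with Downsampling

Let $\sigma(u)=\max\{u,0\}$. Starting from $h^{(0)}=x$, the convolutional layers are

$$h^{(j)}=\sigma\big(w^{(j)}*h^{(j-1)}-b^{(j)}\big),\qquad 1\le j\le J_2 .$$

Each filter $w^{(j)}$ is supported in $\{0,\dots,s\}$, so each layer adds $s$ entries. After a layer $J_1<J_2$, only the entries whose index is divisible by $d$ are kept. For $j\ne J_1,J_2$, all entries of $b^{(j)}$ other than the first $s$ and the last $s$ are equal. The output is

$$c\cdot\sigma\big(V_2V_1h^{(J_2)}(x)-b\big),\tag{3}$$

where $V_1$ has $d^*$ rows, $V_2\in\mathbb R^{N\times d^*}$ and $b,c\in\mathbb R^N$. This is the architecture of [5, Section 3.1], with ReLU in place of the sigmoidal last layer. We count the free entries of all filters and biases, and of $V_1,V_2,c$, as parameters.

**Proposition 1** (see [5, Section 3.1]). *Let $y_1,\dots,y_m\in\mathbb S^{d-1}$, and let $u_i=-1+(i-2)/N_1$ for $1\le i\le2N_1+3$. The convolutional layers can be chosen so that every $\sigma(y_l\cdot x-u_i)$ is an entry of $h^{(J_2)}(x)$. Their number of parameters and the length of $h^{(J_2)}$ are at most $Cm(d+N_1)$.*

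**Proof.** By [1], every sequence supported in $\{0,\dots,q\}$, $q\ge1$, is a convolution of $\lceil q/(s-1)\rceil$ filters. Suppose $h^{(j-1)}=z+\lambda\mathbf 1$ with $z$ bounded on the sphere. For large $\lambda'$, the admissible bias $\lambda w^{(j)}*\mathbf 1-\lambda'\mathbf 1$ gives $h^{(j)}=w^{(j)}*z+\lambda'\mathbf 1$. Each group of layers can therefore perform one long convolution, up to an additive constant.

In the first group use the sequence $U_{ld-i}=(y_l)_i$. Downsampling leaves $D\le Cm$ entries, of which the first $m$ are $y_l\cdot x$ plus a constant. In the second group use the indicator sequence of $\{0,D,\dots,(2N_1+2)D\}$, which produces $2N_1+3$ copies of this vector. The last bias removes the constant and subtracts $u_i$ from the $i$-th copy. $\square$

The *VC dimension* of a class $\mathfrak H$ of real functions is that of the sets $\{h>0\}$, $h\in\mathfrak H$. A class with $W$ real parameters that is evaluated by $t$ arithmetic operations, comparisons and exponentials has VC dimension $O(t^2W^2)$ [17, Theorem 8.14]. Hence a DCNN with $W\ge d$ parameters, all trainable, has VC dimension at most $W^C$. This holds with a ReLU or a logistic last layer.

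### 2.2. Sobolev Space on the Sphere and the Heat Kernel

Let $\mu$ be the normalized surface measure, and let $\nu$ be the law of $x\cdot y$ for $y\sim\mu$. Its density is $c_d(1-u^2)^{(d-3)/2}$, where $c_d\ge1/2$. For $0\le\theta<1$, the cap measure $v(\theta)=\nu((\theta,1])$ satisfies

$$\frac1{2d}(1-\theta^2)^{(d-1)/2}\le v(\theta)\le(1-\theta^2)^{(d-1)/2}\le e^{-(d-1)\theta^2/2}.\tag{4}$$

For the lower bound, insert a factor $u$ in the integral. For the upper bound, substitute $1-u^2=(1-\theta^2)(1-z^2)$.

For a kernel $K$ on $[-1,1]$, put $K*g(x)=\int K(x\cdot y)g(y)\,d\mu(y)$ and $\|K\|_p=\|K\|_{L_p(\nu)}$. Let $\Delta_0$ be the Laplace–Beltrami operator. The heat semigroup $P_t=e^{t\Delta_0}$ is convolution with the probability density

$$p_t(u)=p_t^{(d)}(u)=\sum_{k\ge0}e^{-k(k+d-2)t}\,\frac{k+\lambda}{\lambda}\,C_k^\lambda(u),\qquad\lambda=\frac{d-2}2,$$

where $C_k^\lambda$ is the Gegenbauer polynomial. Set

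$$\rho_t=e^{-(d-1)t},\qquad\gamma(t)=\frac{t^{a-1}e^{-t}}{\Gamma(a)},\qquad G=\int_0^\infty\gamma(t)\,p_t\,dt .$$

As in [5], the norm of $W^r_\infty(\mathbb S^{d-1})$ is $\|(I-\Delta_0)^{r/2}F\|_\infty$. Since $(I-\Delta_0)^{-a}=\int_0^\infty\gamma(t)P_t\,dt$, its unit ball is

$$\mathcal B^r=\{G*g:\|g\|_\infty\le1\}.$$

**Proposition 2.** *Let $t>0$.*

*(a) All derivatives of $p_t$ are nonnegative on $[-1,1]$.*

*(b) $\|p_t\|_2^2\le(1-\rho_t^2)^{-d}$.*

*(c) If $Y$ has law $p_t(x\cdot y)\,d\mu(y)$, then $\mathbb EY_i=\rho_tx_i$ and $\operatorname{Var}Y_i\le1/d$. If $x_i\ge0$, then also $\mathbb EY_i^3\le\rho_tx_i(\rho_t^2x_i^2+3/d)$.*

*(d) For $K\in C^2[-1,1]$ and $y\in\mathbb S^{d-1}$, the operator $P_t$ maps $K(y\cdot x)$ to $K_t(y\cdot x)$, where $K_t\in C^2[-1,1]$ and $\|K_t''\|_\infty\le\rho_t\|K''\|_\infty$.*

**Proof.** (a) The relation $(C_k^\lambda)'=2\lambda C_{k-1}^{\lambda+1}$ gives the known identity $(p_t^{(d)})'=d\rho_t\,p_t^{(d+2)}$ (compare [18]). Iterate it.

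(b) The harmonics of degree $k$ have dimension at most $\binom{d+k-1}{k}$, and $k(k+d-2)\ge k(d-1)$. Now sum the binomial series.

(c) The functions $y_i$, $y_i^2-1/d$ and $y_i^3-3y_i/(d+2)$ are harmonics of degrees $1,2,3$. The operator $P_t$ multiplies them by $\rho_t$, by a number in $(0,\rho_t^2]$, and by a number in $(0,\rho_t^3]$, respectively.

(d) On functions of $u=y\cdot x$, the operator $\Delta_0$ acts as $\mathcal L_d=(1-u^2)\partial_u^2-(d-1)u\partial_u$. Direct differentiation gives $\partial_u^2\mathcal L_d=(\mathcal L_{d+4}-2d)\partial_u^2$. Thus $K_t''=e^{-2dt}e^{t\mathcal L_{d+4}}K''$ for polynomials $K$. The heat semigroup on $\mathbb S^{d+3}$ contracts the supremum norm, and polynomials are dense in $C^2[-1,1]$. $\square$

### 2.3. The Target Class and Approximation by Constants

Let $\mathcal F$ consist of the functions (1) with $F_\tau\in\mathcal B^r$ and $|f(z)-f(z')|\le|z-z'|^\beta$ on Euclidean $\mathbb R^{d^*}$. An additive constant costs one neuron, so we normalize only the seminorm of $f$. Define

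$$\operatorname{err}(\mathfrak H)=\sup_{f^*\in\mathcal F}\operatorname{dist}(f^*,\mathfrak H),\qquad e_0=\operatorname{err}(\mathbb R),$$

where $\mathbb R$ stands for the constant functions.

One outer function will be extremal. Put $f_0(z)=2^{\beta-1}\operatorname{sgn}(u)|u|^\beta$, where $u=\sum_\tau z_\tau/\sqrt{d^*}$. It is admissible by concavity of $u^\beta$, and

$$f_0(F,\dots,F)=\tfrac12\operatorname{sgn}(F)\big(2\sqrt{d^*}\,|F|\big)^\beta.\tag{5}$$

For $\lambda\ge1$, integration by parts gives

$$I(\lambda):=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}\min\{1,\lambda e^{-dt}\}\,dt=\frac1{\Gamma(1+a)}\int_0^\infty\Big(\frac{\log\lambda+u}{d}\Big)^ae^{-u}\,du .$$

We put $\Omega=I(\sqrt d)$. The two expressions show that

$$d^{-a}\le\Omega\le d^{1/2-a}.\tag{6}$$

Using $1\le(1+z)^a\le e^{az}$ for $z\ge0$, we also get

$$\Omega\sim I(2\sqrt d)\sim\frac1{\Gamma(1+a)}\Big(\frac{\log d}{2d}\Big)^a\qquad\text{if }d\to\infty\text{ and }r=o(\log d).\tag{7}$$

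The next result shows that $\Omega$ measures how much a feature can oscillate.

**Proposition 3.** *Let $\chi(t)=\min\{1,2\sqrt d\rho_t\}$ and $\Omega^*=\sup_{F\in\mathcal B^r}\operatorname{dist}(F,\mathbb R)$.*

*(a) $\Omega^*\le\int_0^\infty\gamma\chi\,dt\le I(2\sqrt d)\le2\Omega$, and $\|G-1\|_1\le4\Omega$.*

*(b) There is a continuous odd function $\varphi$ such that $\varphi(x_i)\in\mathcal B^r$ for all $i$, and $\varphi(u)\ge u\Omega/4$ on $[0,1]$.*

*(c) $e_0=\frac12(2\sqrt{d^*}\,\Omega^*)^\beta$, and $\Omega/4\le\Omega^*\le2\Omega$.*

**Proof.** (a) If $\chi(t)<1$, then $d\rho_t^2<1/4$, and Proposition 2(b) gives

$$\|p_t-1\|_1\le\|p_t-1\|_2\le\Big(\frac1{1-d\rho_t^2}-1\Big)^{1/2}\le\chi(t).\tag{8}$$

Hence, for every $t$, we have $\|p_t-1\|_1\le2\chi(t)$, and $\operatorname{dist}(P_tg,\mathbb R)\le\chi(t)$ when $\|g\|_\infty\le1$. Integrate against $\gamma$ and use $e^{-t}\rho_t=e^{-dt}$.

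(b) Let $g(y)=\operatorname{sgn}y_1$ and $\varphi(x_1)=G*g(x)$. Suppose $x_1=u>0$, and let $Y$ be as in Proposition 2(c). Since $p_t$ increases, reflection in $\{y_1=0\}$ shows that $\xi(S)=\mathbb P(Y_1\in S)-\mathbb P(-Y_1\in S)$ is a nonnegative measure on $(0,1]$. Its moments of orders $0,1,3$ are $P_tg(x)$, $\mathbb EY_1$ and $\mathbb EY_1^3$. By Hölder's inequality,

$$P_tg(x)\ge\frac{\rho_tu}{\sqrt{\rho_t^2u^2+3/d}}\ge\frac u2\min\{1,\sqrt d\rho_t\}.$$

Considering $t\le\log2$ and $t>\log2$ separately gives $e^{-t}\min\{1,\sqrt d\rho_t\}\ge\frac12\min\{1,\sqrt de^{-dt}\}$. Integration proves (b).

(c) The oscillation of a function in $\mathcal F$ is at most $(2\sqrt{d^*}\Omega^*)^\beta$. Translates of $f_0$ show that this bound is exact. The estimates for $\Omega^*$ follow from (a) and (b). $\square$

## 3. Approximating Functions with Multiple Features in High Dimension

For an integer $M$, write

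$$L=\log M,\qquad\ell=\log\frac d{\log M},\qquad E_M=\frac1{\Gamma(1+r/2)}\Big(\frac{\ell}{2d}\Big)^{r/2},$$

and

$$A_M=\tfrac12\big(2\sqrt{d^*}\,E_M\big)^\beta,\qquad B_M=\Omega^\beta M^{-\beta/d^*}.$$

The term $A_M$ comes from extracting the features, and $B_M$ from approximating the outer function.

**Theorem 1.** *There are an integer $C_0$ and a constant $C$, depending only on $d^*,\beta,s$, such that the following holds for all $d\ge3$, $r>0$ and $d^{C_0}\le M\le e^{d/C_0}$.*

*(i) Every class $\mathfrak H$ of VC dimension at most $M$ satisfies*

$$\operatorname{err}(\mathfrak H)\ge\max\big\{e^{-C(r+1)/\ell}A_M,\ C^{-1}B_M\big\}.$$

*(ii) There is a class $\mathfrak H_M$ of DCNNs (3) with at most $M$ parameters, all sharing the same convolutional layers, such that*

$$\operatorname{err}(\mathfrak H_M)\le e^{C(r+1)/\ell}A_M+CB_M .$$

### 3.1. Proof of Theorem 1

We assume the hypotheses of Theorem 1 and take $C_0$ sufficiently large. Then $d$, $M$ and $\ell$ are large, because $d/\log d\ge C_0^2$ and

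$$\log C_0\le\ell\le\log d\le L/C_0 .$$

We need four lemmas. The first constructs features with prescribed signs.

**Lemma 1.** *There are points $x^0,\dots,x^M\in\mathbb S^{d-1}$ such that, for all signs $\epsilon_0,\dots,\epsilon_M$, some $F\in\mathcal B^r$ satisfies*

$$\epsilon_iF(x^i)\ge e^{-C(r+1)/\ell}E_M-16\,\Omega M^{-4},\qquad0\le i\le M.$$

**Proof.** Let $\theta=\sqrt{12L/(d-1)}$. By (4), $v(\theta)\le M^{-6}$. Put

$$Q=\int_{u>\theta}(G-1)\,d\nu=\int_0^\infty\gamma(t)\int_{u>\theta}(p_t-1)\,d\nu\,dt .$$

The inner integral is nonnegative, since $p_t$ increases and has mean one.

Let $T_0=d^{-1}\log(1/(2\theta))$. Then $\ell-5\le2dT_0\le\ell$, and in particular $T_0\le1/\ell$. For $t\le T_0$ we have $\rho_t\ge2\theta$. By Proposition 2(c) and Chebyshev's inequality, the inner integral is then at least $1-(d\theta^2)^{-1}-v(\theta)\ge1-1/L$. Therefore

$$Q\ge\Big(1-\frac1L\Big)e^{-T_0}\frac{T_0^a}{\Gamma(1+a)}\ge e^{-C(r+1)/\ell}E_M.\tag{9}$$

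Choose the $x^i$ independently from $\mu$. Let $S_i=\{y:x^i\cdot y>\theta\}$ and

$$R=\sum_{i\ne j}\int_{S_j}|G(x^i\cdot y)-1|\,d\mu(y).$$

By independence and Proposition 3(a),

$$\mathbb ER=(M+1)M\,v(\theta)\,\|G-1\|_1\le8\Omega M^{-4}.$$

Fix points for which $R\le8\Omega M^{-4}$.

Given the signs, let $g=\epsilon_j$ on $S_j\setminus\bigcup_{i<j}S_i$, and let $g=0$ outside the caps. Its mean $\bar g$ satisfies $|\bar g|\le1/M$. Hence

$$F=\frac{G*(g-\bar g)}{1+1/M}=\frac{(G-1)*g}{1+1/M}\in\mathcal B^r .$$

For each $i$ we have $|g-\epsilon_i\mathbf 1_{S_i}|\le2\sum_{j\ne i}\mathbf 1_{S_j}$. It follows that $\epsilon_i\big((G-1)*g\big)(x^i)\ge Q-2R$. Now apply (9). $\square$

The second lemma approximates one step of the heat semigroup, using directions that do not depend on the target.

**Lemma 2.** *Let $m=\lceil M^{1/8}\rceil$, $\Lambda=M^{1/20}$ and $\delta=M^{-1/2000}$. There are a time $T>0$, a kernel $K\in C^2[-1,1]$ and points $y_1,\dots,y_m\in\mathbb S^{d-1}$ with*

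$$2dT\le\ell+7,\qquad\rho_T^{-1}\le2\sqrt d,\qquad\|K''\|_\infty\le\Lambda,$$

*such that $\operatorname{dist}(P_Tg,Z)\le\delta$ whenever $\|g\|_\infty\le1$. Here*

$$Z=\Big\{\frac1m\sum_{l=1}^mc_lK(y_l\cdot x):|c_l|\le1\Big\}.$$

**Proof.** Let $\theta=\sqrt{L/(100d)}$, so that $d^{-1/2}\le\theta\le1/10$. Define $T$ by $\rho_T=\theta/2$. Then $\rho_T^{-1}\le2\sqrt d$ and $2dT=\frac d{d-1}(\ell+\log400)\le\ell+7$.

*The kernel.* Let $K=p_T$ on $[-1,\theta]$. On $[\theta,1]$, let $K$ be the quadratic Taylor polynomial of $p_T$ at $\theta$. By Proposition 2(a), $0\le K\le p_T$. The Cauchy–Schwarz inequality, Proposition 2(b) and (4) give

$$\|p_T-K\|_1\le\|p_T\|_2\,v(\theta)^{1/2}\le(1-\theta^2/4)^{-d/2}e^{-(d-1)\theta^2/4}\le e^{-d\theta^2/10}=M^{-1/1000}.\tag{10}$$

Monotonicity and (4) give $p_T(2\theta)\le1/v(2\theta)\le2dM^{1/25}$. Since all derivatives of $p_T$ are nonnegative, Taylor's formula yields

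$$\partial_u^jp_T(\theta)\le j!\,\theta^{-j}p_T(2\theta)\le4d^2M^{1/25},\qquad j=0,1,2 .$$

Thus $K$, $K'$ and $K''$ are bounded by $12d^2M^{1/25}\le\Lambda$.

*The directions.* Let $\xi$ range over the signed measures on the sphere of total variation at most one, and put $K_\xi(y)=\int K(x\cdot y)\,d\xi(x)$. The set $Z$ is compact and convex. By the Hahn–Banach theorem, for every $g$ with $\|g\|_\infty\le1$,

$$\operatorname{dist}(K*g,Z)=\sup_\xi\Big\{\int gK_\xi\,d\mu-\frac1m\sum_l|K_\xi(y_l)|\Big\}\le\sup_\xi\Big\{\int|K_\xi|\,d\mu-\frac1m\sum_l|K_\xi(y_l)|\Big\}=:X .$$

The quantity $X$ does not depend on $g$.

Choose the $y_l$ independently from $\mu$, and let $\epsilon_l$ be independent uniform signs. The contraction principle [19, Theorem 4.12] states that $\mathbb E\sup_z|\sum\epsilon_l\psi(z_l)|\le2\,\mathbb E\sup_z|\sum\epsilon_lz_l|$, for $z$ in any bounded set, if $\psi$ is 1-Lipschitz and $\psi(0)=0$. We symmetrize, and then apply it first to $\psi(u)=|u|$ and next to $\psi=(K-K(0))/\Lambda$:

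$$\mathbb EX\le\frac4m\,\mathbb E\sup_{x\in\mathbb S^{d-1}}\Big|\sum_l\epsilon_lK(x\cdot y_l)\Big|\le\frac4m\Big(\Lambda\sqrt m+2\Lambda\,\mathbb E\Big|\sum_l\epsilon_ly_l\Big|\Big)\le\frac{12\Lambda}{\sqrt m}.$$

Fix points with $X\le12M^{-1/80}$. Together with (10), this gives $\operatorname{dist}(P_Tg,Z)\le M^{-1/1000}+12M^{-1/80}\le\delta$. $\square$

The accuracy $\delta$ is not sufficient when $r$ is large. However, the heat semigroup preserves ridge functions of a given direction, so Lemma 2 can be iterated without adding directions.

**Lemma 3.** *Let $y_1,\dots,y_m$ be as in Lemma 2, and let $N_1=\lceil M^{3/5}\rceil$. Let $\mathcal V$ be the span of the functions $\sigma(y_l\cdot x-u_i)$ of Proposition 1. Then every $F\in\mathcal B^r$ satisfies*

$$\operatorname{dist}(F,\mathcal V)\le\varepsilon:=e^{C(r+1)/\ell}E_M+2\Omega/M .$$

**Proof.** Write $F=G*g_0$ with $\|g_0\|_\infty\le1$. Lemma 2 gives, recursively,

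$$P_Tg_{j-1}=h_j+\delta g_j,\qquad h_j=\frac1m\sum_lc_{jl}K(y_l\cdot x)\in Z,\qquad\|g_j\|_\infty\le1 .$$

For $n=\lfloor t/T\rfloor$, induction shows that

$$P_tg_0=\sum_{j=1}^n\delta^{j-1}P_{t-jT}h_j+\delta^nP_{t-nT}g_n .$$

Integrating against $\gamma$, we obtain

$$\Big\|F-\sum_l\phi_l(y_l\cdot x)\Big\|_\infty\le\int_0^\infty\gamma(t)\,\delta^{\lfloor t/T\rfloor}dt,\tag{11}$$

where, in the notation of Proposition 2(d),

$$\phi_l=\frac1m\sum_{j\ge1}\delta^{j-1}c_{jl}\int_{jT}^\infty\gamma(t)K_{t-jT}\,dt .$$

*The remainder.* The interval $[0,T]$ contributes to (11) at most

$$E^+:=\frac{T^a}{\Gamma(1+a)}\le e^{7a/\ell}E_M .$$

For $t\ge T$ we have $\delta^{\lfloor t/T\rfloor}\le e^{-\kappa t/T}$, where $\kappa=L/4000\ge\ell$. If $a\le\kappa/2$, the inequality $u^{a-1}\le e^{a(u-1)}$ for $u\ge1$ bounds the rest of the integral by

$$aE^+\int_1^\infty u^{a-1}e^{-\kappa u}du\le\frac{a\,e^{-\kappa}}{\kappa-a}E^+\le\frac{E^+}{\ell}.$$

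If $a>\kappa/2$, we use $dT\le\log d$ and (6) to bound it by

$$\Big(\frac T\kappa\Big)^a=d^{-a}\Big(\frac{dT}{\kappa}\Big)^a\le\Omega\Big(\frac{4000}{C_0}\Big)^{L/8000}\le\frac\Omega M .$$

In both cases (11) is at most $e^{C(r+1)/\ell}E_M+\Omega/M$.

*The knots.* We have $\delta/\rho_T\le1/2$ and $\int_0^\infty\gamma(t)\rho_t\,dt=d^{-a}$. By Proposition 2(d), the series for $\phi_l$ converges in $C^2[-1,1]$, and

$$\sum_l\|\phi_l''\|_\infty\le\Lambda d^{-a}\sum_{j\ge1}\delta^{j-1}\rho_T^{-j}\le4\sqrt d\,\Lambda\,\Omega\le M^{1/10}\Omega .$$

Replace each $\phi_l$ by its piecewise linear interpolant at the knots $u_i\in[-1,1]$. The resulting sum belongs to $\mathcal V$, and the additional error is at most $M^{1/10}\Omega/N_1^2\le\Omega/M$. $\square$

For the outer function we use the following result. It is [8, Corollary 2.4(3)] for ReLU, after rescaling and subtracting the value at the center.

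**Lemma 4** ([8]). *Suppose $|f(z)-f(z')|\le|z-z'|^\beta$ on $\mathbb R^{d^*}$. On any ball of radius $R$, the function $f$ is within $CR^\beta N^{-\beta/d^*}$ of a ReLU network with one hidden layer of $N\ge2$ neurons.*

**Proof of Theorem 1.** (i) Suppose that $\mathcal F$ realizes every sign pattern on some $M+1$ points, with absolute values at least $\eta>0$. Then $\operatorname{err}(\mathfrak H)\ge\eta$, because otherwise $\mathfrak H$ would shatter these points.

First take $F_\tau(x)=\varphi(x_\tau)$ from Proposition 3(b). Since $d>d^*$, the point $(x_1,\dots,x_{d^*})$ ranges over the whole unit ball. The joint range of the features therefore contains $[-R,R]^{d^*}$, where $R=\Omega/(4\sqrt{d^*})$. This cube contains $M+1$ points at mutual distances at least $RM^{-1/d^*}$. Any assignment of the values $\pm\frac12(RM^{-1/d^*})^\beta$ to them extends to an admissible outer function, by McShane's extension theorem. Hence

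$$\operatorname{err}(\mathfrak H)\ge\frac12\Big(\frac{\Omega M^{-1/d^*}}{4\sqrt{d^*}}\Big)^\beta\ge C^{-1}B_M.\tag{12}$$

Next let $E^-=e^{-C(r+1)/\ell}E_M$ be the main term in Lemma 1. If $E^-\ge\Omega M^{-2}$, then Lemma 1 and (5) give

$$\operatorname{err}(\mathfrak H)\ge\tfrac12\big(2\sqrt{d^*}\,(1-16M^{-2})E^-\big)^\beta .$$

If $E^-<\Omega M^{-2}$, the same inequality follows from (12), since $M\ge8d^*$. This proves (i).

(ii) Use the convolutional layers of Proposition 1 with the data of Lemma 3, and let $N=\lfloor M/(2d^*+4)\rfloor$. The number of parameters is at most

$$Cm(d+N_1)+(d^*+2)N\le M .$$

Given $f^*=f(F)$ with $F=(F_1,\dots,F_{d^*})$, choose $V_1$ so that every component of $\hat F=V_1h^{(J_2)}$ is within $\varepsilon$ of the corresponding $F_\tau$.

Let $\tilde f(z)$ be the average of the maximum and the minimum of $f$ on $z+[-\varepsilon,\varepsilon]^{d^*}$. Then $\tilde f$ satisfies the same Hölder condition as $f$, and

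$$|\tilde f(\hat F(x))-f(F(x))|\le\tfrac12\big(2\sqrt{d^*}\,\varepsilon\big)^\beta .$$

By Proposition 3(a), the range of $\hat F$ lies in a ball of radius $\sqrt{d^*}(2\Omega+\varepsilon)$. Choose $V_2,b,c$ by applying Lemma 4 to $\tilde f$ on this ball. The total error is at most

$$\big(1+CM^{-\beta/d^*}\big)\,\tfrac12\big(2\sqrt{d^*}\,\varepsilon\big)^\beta+CB_M .$$

Finally use $M^{-\beta/d^*}\le C/\ell$, the subadditivity of $u^\beta$, and $(\Omega/M)^\beta\le B_M$. $\square$

**Remark 1.** The trainable part of $\mathfrak H_M$ has bounded depth, so its VC dimension is $O(M\log M)$ [20]. The term $B_M$ is thus optimal up to a logarithmic factor in terms of VC dimension. We do not claim that it is optimal in terms of parameters when all layers are trained. The term $A_M$ is insensitive to this distinction, because replacing $M$ by $M^q$ only replaces $\ell$ by $\ell-\log q$.

### 3.2. Approximating Smooth Features by Polynomials

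The constructions of [2,3,5] first replace a Sobolev function by a spherical polynomial. Let $\Pi_k$ be the space of spherical polynomials of degree at most $k$. A cubature formula exact on $\Pi_{2k}$, as used in [5], has at least $\dim\Pi_k$ nodes. If that construction is to have size polynomial in $d$, then $k$ must stay bounded.

**Theorem 2.** *Let $k\ge0$ be fixed, let $d\to\infty$, and suppose $r=o(\log d)$. Then*

$$\sup_{F\in\mathcal B^r}\operatorname{dist}(F,\Pi_k)\sim\Omega\sim\frac1{\Gamma(1+r/2)}\Big(\frac{\log d}{2d}\Big)^{r/2}.$$

*In particular, $e_0\sim\frac12(2\sqrt{d^*}\,\Omega)^\beta$.*

**Proof.** The upper bound follows from Proposition 3(a) and (7).

For the lower bound, let

$$g(y)=\operatorname{sgn}\operatorname{Re}(y_1+\mathrm iy_2)^{k+1},\qquad F=G*g,\qquad x^0=(1,0,\dots,0).$$

Rotation through $\pi/(k+1)$ in the first two coordinates changes the sign of $g$, and hence of $F$. So $g$ has mean zero, and $F$ takes the values $\pm F(x^0)$ alternately at $2k+2$ points of a great circle. A trigonometric polynomial of degree at most $k$ cannot alternate in sign so often. Hence $\operatorname{dist}(F,\Pi_k)\ge|F(x^0)|$.

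Put $\lambda=\sqrt{\log d/(r+1)}$ and $t_0=(\frac12\log d-\lambda)/d$. Then $\lambda\to\infty$ and $(r+1)\lambda=o(\log d)$, so (7) gives $\int_0^{t_0}\gamma\,dt\sim\Omega$.

Let $Y$ be as in Proposition 2(c), with $x=x^0$. We have $g(Y)=1$ whenever $|(Y_1-\rho_t,Y_2)|<\rho_t/(k+1)$. For $t\le t_0$ we also have $d\rho_t^2\ge e^{2\lambda}$. Chebyshev's inequality therefore gives

$$P_tg(x^0)\ge1-4(k+1)^2e^{-2\lambda},\qquad t\le t_0 .$$

For $t>t_0$ we use $|P_tg|\le\chi(t)$, which follows from (8) because $g$ has mean zero. Since $\chi=1$ on $[0,t_0]$,

$$\int_{t_0}^\infty\gamma\chi\,dt\le I(2\sqrt d)-\int_0^{t_0}\gamma\,dt=o(\Omega).$$

Thus $F(x^0)\ge(1-o(1))\Omega$. The statement about $e_0$ follows from the case $k=0$ and Proposition 3(c). $\square$

**Remark 2.** Suppose that $r=o(\log d)$ and $r\log\log d/\log d\to\infty$, and take $M=d^{C_0}$. Then $E_M/\Omega\le(\ell/\log d)^{r/2}\to0$. By Lemma 3, a fixed span of at most $d^{C_0}$ ReLU ridge functions approximates $\mathcal B^r$ with error $o(\Omega)$. By Theorem 2, every space $\Pi_k$ of polynomial dimension has error $(1+o(1))\Omega$. In this range, spherical polynomials are suboptimal by a factor that tends to infinity.

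### 3.3. Smoothness Needed to Reduce the Curse of Dimensionality

In this section $d\to\infty$, and both $r$ and $M$ may depend on $d$.

**Corollary 1.** *Suppose that $d^{C_0}\le M\le e^{d/C_0}$ and $r+1=o(\log(d/\log M))$. Then*

$$\operatorname{err}(\mathfrak H_M)\sim A_M\sim e_0\Big(1-\frac{\log\log M}{\log d}\Big)^{\beta r/2}.\tag{13}$$

*Every class of VC dimension $M^{O(1)}$ has error at least $(1-o(1))A_M$. This includes every fully trainable DCNN with at most $M$ parameters and a ReLU or logistic last layer.*

*Moreover, let $\mathcal R(M)$ be the optimal error of these DCNNs divided by $e_0$.*

*(a) If $r>0$ and $\alpha\in(0,1)$ are fixed, then $\mathcal R(\lceil\exp(d^\alpha)\rceil)\to(1-\alpha)^{\beta r/2}$.*

*(b) Let $q\ge C_0$ be a fixed integer. For any $r$ with $r\log\log d/\log d\to\lambda\in[0,\infty]$, with no other restriction on $r$, we have $\mathcal R(d^q)\to e^{-\beta\lambda/2}$.*

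**Proof.** The hypothesis implies $\ell\to\infty$ and $r=o(\log d)$. By (7), $\Omega/E_M\sim(\log d/\ell)^a$. Also,

$$a\log\frac{\log d}{\ell}\le\frac a\ell(\log d-\ell)=o(\log\log M).$$

Hence $B_M=o(A_M)$, and Theorem 1(ii) gives $\operatorname{err}(\mathfrak H_M)\le(1+o(1))A_M$.

For each fixed integer $q\ge1$, the number $M^q$ eventually lies in the range of Theorem 1, and $A_{M^q}\sim A_M$. Part (i) now gives the lower bound, which applies to $\mathfrak H_M$ as well. The last equivalence in (13) follows from Theorem 2.

Statement (a), and statement (b) for finite $\lambda$, are special cases of (13). Let $\lambda=\infty$ and $M=d^q$. For every $r$, the second expression for $I(\sqrt d)$ gives $E_M/\Omega\le(\ell/\log d)^a$. Theorem 1(ii) and Proposition 3(c) then yield

$$\mathcal R(M)\le C\exp\Big(\frac{C(r+1)}{\ell}-\frac{\beta r\log\log d}{2\log d}\Big)+CM^{-\beta/d^*}.$$

This tends to zero, since $\ell\sim\log d$. $\square$

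The next corollary determines when the features stop being the bottleneck.

**Corollary 2.** *Fix $\alpha\in(0,1)$, let $\exp(d^\alpha)\le M\le e^{d/C_0}$, and put $d_M=2\log M/\log\log M$. Uniformly in $r>0$,*

$$\operatorname{err}(\mathfrak H_M)\le e_0\,M^{-\beta\min\{r/d_M,\ 1/d^*\}+o(1)},$$

*and every class of VC dimension at most $M$ satisfies the reverse inequality. If $\liminf r/d_M>1/d^*$, then $\operatorname{err}(\mathfrak H_M)\le Ce_0M^{-\beta/d^*}$ for all large $d$.*

**Proof.** Let $\Phi=\log(\Omega/E_M)$. By Proposition 3(c), the two terms of Theorem 1, divided by $e_0$, have the orders $e^{-\beta\Phi+O(r+1)}$ and $M^{-\beta/d^*}$. By (6),

$$\Phi=\log\Gamma(1+a)+O(a\log\log d+\log d).$$

Note that $\log L\asymp\log d$. Passing to subsequences, we may assume that $r/d_M=a(\log L)/L$ tends to some $\lambda\in[0,\infty]$.

If $\lambda=0$, both $\Phi$ and $r$ are $o(L)$. If $0<\lambda<\infty$, then $\log a\sim\log L$ and $r=o(L)$, and Stirling's formula gives $\Phi\sim\lambda L$. If $\lambda=\infty$, then $\log a\ge(1-o(1))\log L$, so $(\beta\Phi-C(r+1))/L\to\infty$. The assertions follow in each case. $\square$

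**Remark 3.** For fixed $d$ and $M\to\infty$, the natural exponent for composite functions is $\beta\min\{r/(d-1),1/d^*\}$ (compare [7]). Corollary 2 replaces $d-1$ by $d_M$. The same effective dimension can be read formally from (2). The threshold in Corollary 1(b), however, has no analogue in $L_2$.

Table 1 compares these results with [5].

**Table 1.** Errors for functions with smooth features, with $d^*$ and $\beta$ fixed.

| Result | Size | Smoothness | Error | Lower bound |
|---|---|---|---|---|
| [5] | last width $N$ | $r>0$ | $\le c_1N^{-\beta/d^*}$, $c_1$ exponential in $d$ | none |
| Corollary 1(a) | $\exp(d^\alpha)$ | $r$ fixed | $\sim(1-\alpha)^{\beta r/2}e_0$ | same constant |
| Corollary 1(b) | $d^q$, $q\ge C_0$ | $r\sim\lambda\log d/\log\log d$ | $\sim e^{-\beta\lambda/2}e_0$ | same constant |
| Corollary 2 | $\exp(d^\alpha)\le M\le e^{d/C_0}$ | $r>0$ | $\le e_0M^{-\beta\min\{r/d_M,1/d^*\}+o(1)}$ | same exponent for VC dimension $M$ |

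## 4. Conclusions

For a fixed number of features, Theorem 1 shows how far the estimate of [5] for smooth features can be improved when $d^{C_0}\le M\le e^{d/C_0}$. The exponential constant in front of $M^{-\beta/d^*}$ can be replaced by a multiple of $\Omega^\beta$, but a second term $A_M$ appears and cannot be removed. When $r+1=o(\log(d/\log M))$, this term gives the optimal error with its exact constant. For larger $r$, our bounds on it differ by a factor $e^{O(r/\ell)}$, which is still small enough to locate both smoothness thresholds.

The constant $C_0$ produced by the proof is very large, and we have not tried to optimize it. The results do not cover sizes above $e^{d/C_0}$, or a number of features that grows with $d$.
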